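# Estimation of a Decreasing Mean Residual Life: Maximum Likelihood and Finite-Sample Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kochar, Mukerjee and Samaniego (2000) found the maximum likelihood estimate of a decreasing mean residual life function too complicated to evaluate. We show that it solves a convex program and can be computed by a one-parameter recursion. For every uncensored sample without ties it puts no mass below the sample median, so it is inconsistent at every continuous law. Its almost sure limit is identified when the density is bounded and the mean is finite. We then construct confidence bands for a decreasing mean residual life function that are valid on the whole half line, for every sample size and under arbitrary independent right censoring. Suppose that the censoring is i.i.d., the life distribution is continuous, and the product of hazard and mean residual life is bounded away from zero. Then the width of the bands is optimal up to a factor of order $(\log n)^{3/2}$, at all ages beyond which at least a constant times $\log n$ deaths are expected to be observed.

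## 1. Introduction and summary

For a d.f. $H$ on $(0,\infty)$ with finite mean, write $\bar H=1-H$, $T_H=\sup\{x:\bar H(x)>0\}$ and $G_H(x)=\int_x^\infty\bar H$. The *mean residual life function* is $e_H=G_H/\bar H$ on $[0,T_H)$, and is zero afterwards. Let $\mathcal D$ be the class of laws with nonincreasing $e_H$.

Since $x+e_H(x)$ never decreases, $H\mapsto e_H$ maps $\mathcal D$ into
$$\mathcal E=\{e\ge 0:\ e(0)>0,\ e\text{ is Lipschitz},\ -1\le e'\le0\}.$$
The map is a bijection, with the classical inverse
$$\bar H(x)=\frac{e(0)}{e(x)}\exp\Big(-\int_0^x\frac1e\Big)=\exp\Big(-\int_0^x\lambda_H\Big),\qquad \lambda_H=\frac{1+e'}{e},\quad x<T_H. \tag{1.1}$$
Thus $H\in\mathcal D$ is absolutely continuous, apart from a possible atom at $T_H$. The lifetimes $X_1,\dots,X_n$ are i.i.d. with d.f. $F$, and we write $T,G,\lambda$ for $T_F,G_F,\lambda_F$.

Hall and Wellner (2017) obtained asymptotic confidence bands for $e_F$ from uncensored data. Their closing survey records two difficulties. The maximum likelihood estimate over $\mathcal D$ is hard to compute, and right censoring may make mean residual life impossible to estimate. We treat both for the class $\mathcal D$.

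In Section 2 the likelihood problem, which is not convex as posed, is shown to have an exact convex relaxation. This gives uniqueness and an algorithm (Theorem 2.1). It also shows that, for every sample without ties, the estimate puts no mass below the sample median and has a larger mean than the sample (Theorem 2.2).

In Section 3 we find the almost sure limit of the estimate when $F$ has a bounded density and finite mean. If $1/\lambda$ is also convex and nonincreasing, the limit is explicit (Section 4). Beyond a threshold age, maximum likelihood estimates $1/(2\lambda)$ in place of $e_F$.

In Section 5 we turn to a martingale that is linear in $e$. It yields a convex confidence set for $e_F$ for which the uncensored exponential model is exactly least favourable, among all $F\in\mathcal D$ and all independent censoring schemes (Theorem 5.1). The resulting bands are computed by linear programming and extend past the end of follow-up.

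Section 6 assumes continuous $F$ and i.i.d. censoring. Provided deaths can be observed, the bands eventually exclude every value that the law of the data excludes. If $\lambda e_F$ is bounded away from zero, their width is optimal up to a logarithmic factor, for each censoring law and each age short of the last $O(\log n)$ expected deaths.

We end with earlier work. The empirical estimate of $e_F$ was studied by Yang (1978), Hall and Wellner (2017), and Csörgő and Zitikis (1996). Dobler (2019) gives asymptotic bands under censoring, with conditions on the tail. Without some restriction on $F$, no useful upper confidence limit is valid in finite samples (Bahadur and Savage, 1956).

Kochar, Mukerjee and Samaniego (2000) introduced consistent monotone estimates and showed that a maximum likelihood estimate exists over $\mathcal D$. We claim no novelty for existence or for the finite-dimensional reduction. Maximum likelihood is consistent under increasing failure rate (Marshall and Proschan, 1965), but not under increasing failure rate average (Boyles, Marshall and Proschan, 1985). We know of no published algorithm or limit theorem for $\mathcal D$.

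Optimizing over a shape-restricted confidence set is an idea of Hengartner and Stark (1995) and Dümbgen (2003), and our calibration across scales follows Dümbgen and Spokoiny (2001). Comparison with the exponential law goes back to Barlow and Proschan (1967). Without censoring, our martingale is Hall and Wellner's process $\mathbb Z_n'$, up to scaling. With censoring, it was used for estimating equations by Chen and Cheng (2005).

## 2. The maximum likelihood estimate

Let $0<x_1<\dots<x_n$, $n\ge2$, be the ordered sample, and put $d_i=x_{i+1}-x_i$ and $w_i=n-i$. Only the largest observation can carry an atom if the likelihood is to be positive. As for increasing failure rates, the likelihood is therefore
$$L_n(H)=H\{x_n\}\prod_{i<n}h(x_i),$$
where $h$ is the upper right derivative of $H$. By (1.1), $h\le g_H:=\bar H/e_H$ on $[0,T_H)$. Set $g_H=0$ on $[T_H,\infty)$. Then
$$L_n(H)\le L_n^*(H):=H\{x_n\}\prod_{i<n}g_H(x_i).$$

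For $v_1\ge\dots\ge v_{n-1}>v_n=0$ define
$$J(v)=\sum_{i<n}\{\log v_i+w_i(\rho_i-1)^+\},\qquad \rho_i=\frac{d_i+v_{i+1}}{v_i}. \tag{2.1}$$
In the variables $\log v_i$, this is a convex function on a polyhedral cone.

**Theorem 2.1.**

(i) *$J$ has a unique minimizer $\hat v$, and all $\rho_i\ge1$ at $\hat v$.*

(ii) *Let $\hat e_n(x)=\hat v_1+x_1-x$ for $x\le x_1$, let $\hat e_n(x)=0$ for $x\ge x_n$, and let*
$$\hat e_n(x)=\min\{\hat v_i,\ \hat v_{i+1}+x_{i+1}-x\},\qquad x_i\le x\le x_{i+1}. \tag{2.2}$$
*The corresponding law $\hat F_n$ is the unique maximizer of $L_n^*$ over $\mathcal D$, and $\sup_{\mathcal D}L_n=L_n^*(\hat F_n)$. Along every maximizing sequence for $L_n$, $e_H\to\hat e_n$ uniformly.*

(iii) *Given a trial value $v_1>0$, set $Q_1=1$ and, while $v_k>0$ and $k<n$, compute*
$$v_{k+1}=\min\{v_k,\ v_k\max(1,Q_k/w_k)-d_k\},\qquad Q_{k+1}=Q_k+1-\min(Q_k,w_k)\frac{d_k}{v_k}. \tag{2.3}$$
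*Started at $\hat v_1$, the recursion produces $\hat v$. It produces $n$ positive numbers $v_1,\dots,v_n$ if and only if $v_1>\hat v_1$.*

So $\hat v_1$ can be found by bisection on $(0,x_n-x_1]$, with $O(n)$ arithmetic operations per step. In view of (ii), we call $\hat F_n$ the maximum likelihood estimate.

*Proof.* (i) Let $P$ be the set of $v$ with all $\rho_i\ge1$. Given any $v$, define $\tilde v_n=0$ and $\tilde v_i=\min(v_i,\tilde v_{i+1}+d_i)$. Then $\tilde v\in P$ and $\tilde v\le v$. If $\tilde v_i=v_i$ then $\tilde\rho_i\le\rho_i$, and otherwise $\tilde\rho_i=1$. Hence $J(\tilde v)<J(v)$ unless $v\in P$.

The set $P$ is bounded, and $J\ge(n-1)\log v_{n-1}+d_{n-1}/v_{n-1}-1\to\infty$ as $v_{n-1}\to0$. So minimizers exist, and in logarithmic coordinates they form a convex subset of $P$. On $P$, $J$ agrees with $\sum\{\log v_i+w_i(\rho_i-1)\}$, which is strictly convex in these coordinates. The minimizer is therefore unique.

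(ii) If $L_n^*(H)>0$, then $T_H=x_n$ and $v_i=e_H(x_i)$ defines a point of $P$. Since $1+e_H'\ge0$ and $e_H\le v_i$ on $[x_i,x_{i+1}]$,
$$\int_{x_i}^{x_{i+1}}\lambda_H\ge\frac{d_i+v_{i+1}-v_i}{v_i}=\rho_i-1 .$$
Equality holds exactly when $(1+e_H')(v_i-e_H)=0$ a.e., that is, when $e_H$ has the form (2.2) there. This integral enters $w_i$ factors of $L_n^*$. Hence
$$\log L_n^*(H)\le n\log\bar H(x_1)-J(v),$$
and $\hat F_n$ is the unique maximizer of $L_n^*$.

At $(1-\epsilon)\hat v$ all $\rho_i>1$. The function built from this vector as in (2.2) is constant just to the right of each $x_i$, so $L_n=L_n^*$ at its law. Letting $\epsilon\downarrow0$ shows that the two suprema agree. (Moving the flat stretches slightly to the left shows that left or symmetric derivatives give the same supremum.)

Along a maximizing sequence, $v_{n-1}$ stays away from zero, and hence so does $H\{x_n\}$. Because $e_H(x)\ge(x_n-x)H\{x_n\}$, every uniform limit point of $e_H$ is positive on $[0,x_n)$. By (1.1) and $H\{x_n\}=\inf_{x<x_n}\bar H(x)$, $L_n^*$ is upper semicontinuous at such a point. The limit point is thus $\hat e_n$, and the Arzelà–Ascoli theorem completes the argument.

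(iii) The Kuhn–Tucker conditions at $v=\hat v$ provide numbers $p_k\in[0,w_k]$ and $\nu_k\ge0$ with the following properties. First, $p_k=w_k$ if $\rho_k>1$, and $\nu_k=0$ if $v_{k+1}<v_k$. Second,
$$p_k\rho_k+\nu_k=1+p_{k-1}v_k/v_{k-1}+\nu_{k-1},$$
where the last two terms are absent for $k=1$.

Call the right side $Q_k$, for $1\le k\le n$. Then $Q_1=1$, $Q_k\ge1$, and $Q_{k+1}=Q_k+1-p_kd_k/v_k$. There are three cases:

- If $\rho_k=1$, then $Q_k=p_k\le w_k$.
- If $1<\rho_k<1+d_k/v_k$, then $Q_k=w_k\rho_k$.
- If $\rho_k=1+d_k/v_k$, then $Q_k\ge w_k\rho_k$.

In each case $p_k=\min(Q_k,w_k)$ and (2.3) holds.

Now compare two runs with $v_k'>v_k>0$ and $Q_k'\ge Q_k\ge1$. Clearly $v_{k+1}'>v_{k+1}$. If $v_{k+1}>0$, then either $Q_k>w_k$ and $Q_k>w_kd_k/v_k$, or $d_k<v_k$. In both cases $Q\mapsto Q-\min(Q,w_k)d_k/v_k$ is nonnegative and nondecreasing on $[Q_k,\infty)$. So $Q'_{k+1}\ge Q_{k+1}\ge1$. Induction, with one run started at $\hat v_1$, proves the last assertion. ∎

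**Theorem 2.2.** *For every sample without ties, $\hat F_n$ has no mass on $[0,x_{\lfloor n/2\rfloor+1})$, and its mean is strictly larger than the sample mean.*

*Proof.* By (2.3), $Q_k\le k$. So for $k\le n/2$ we have $Q_k\le w_k$ and $\hat v_{k+1}=\hat v_k-d_k$. Thus $\hat e_n'=-1$ up to $x_{\lfloor n/2\rfloor+1}$, and the hazard vanishes there.

Put $\Phi_k=\hat v_k(Q_k+w_k)$, so that $\Phi_{k+1}=\hat v_{k+1}(Q_k+w_k-p_kd_k/\hat v_k)$. If $Q_k>w_k$, then $\hat v_{k+1}\le\hat v_k$ gives $\Phi_{k+1}\le\Phi_k-w_kd_k$. If $Q_k\le w_k$, as holds for $k=1$, then
$$\Phi_{k+1}\le(\hat v_k-d_k)(Q_k+w_k)<\Phi_k-w_kd_k.$$
Since $\Phi_1=n\hat v_1$ and $\Phi_n=0$, we obtain $n\hat v_1>\sum w_kd_k=\sum(x_i-x_1)$. The mean of $\hat F_n$ is $x_1+\hat v_1$. ∎

**Corollary 2.1.** *If $F$ is continuous, with finite mean and median $m$, then almost surely*
$$\liminf_n\|\hat F_n-F\|_\infty\ge\tfrac12,\qquad \liminf_n\sup_{x\le x_{\lfloor n/2\rfloor+1}}|\hat e_n(x)-e_F(x)|\ge\tfrac12E|X-m|.$$

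*Proof.* We have $F(x_{\lfloor n/2\rfloor+1})\to1/2$. On $[0,x_{\lfloor n/2\rfloor+1}]$ the function $x+\hat e_n(x)$ is constant, while the increment of $x+e_F(x)$ tends to $E(X\mid X>m)-EX=E|X-m|$. ∎

## 3. The limit of the estimate

**Condition 1.** $F$ has finite mean and a density $f\le B<\infty$.

We do not require $F\in\mathcal D$ here. Define $M(H)=\int\log g_H\,dF$.

**Theorem 3.1.** *Under Condition 1, $M$ has a unique maximizer $F^\dagger$ over $\mathcal D$, with mean residual life $e^\dagger$. Almost surely, every sequence $H_n\in\mathcal D$ with*
$$\log L_n^*(H_n)\ge\log L_n^*(\hat F_n)-o(n)$$
*satisfies $e_{H_n}\to e^\dagger$ uniformly on bounded intervals. Moreover, $F^\dagger(x)=0$ whenever $F(x)<1/2$.*

The theorem applies to $\hat F_n$ and to all approximate maximizers of $L_n$, however smooth. The proof follows Wald (1949), but the likelihood is unbounded near the right endpoint and $M$ is not a Kullback–Leibler criterion. Three lemmas deal with this. Each assumes Condition 1.

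**Lemma 3.1.** *For $H\in\mathcal D$, $(\log g_H)^+$ is $F$-integrable. If $M(H)>-\infty$, then $T_H\ge T$, and $R(x)=\int_0^x1/e_H$, $\log e_H$ and $\log\bar H$ are $F$-integrable.*

*Proof.* With $r=1/e_H$, we have on $[0,T_H)$
$$\log g_H=\log e_H(0)+2(\log r-R/4)-R/2 .$$
Also $\int_0^{T_H}(\log r-R/4)^+dF\le B\int_0^{T_H}r\exp(-R/4)\le4B$. This gives the first claim, and the integrability of $R$ when $M(H)>-\infty$. The rest follows from $r\ge r(0)$ and $-R\le\log\bar H\le0$. ∎

If $b\le T_H$ and $X$ has law $H\in\mathcal D$, then $X\wedge b$ has mean residual life $e_H-G_H(b)/\bar H$ on $[0,b)$. So truncation preserves $\mathcal D$ and increases $g_H$ on $[0,b)$, strictly if $b<T_H$.

**Lemma 3.2.** *$M$ has at most one maximizer.*

*Proof.* $M$ is finite at exponential laws. Let $H_0,H_1$ be maximizers, with functions $e_j,\lambda_j,g_j$. By Lemma 3.1 and truncation, both have right endpoint $T$. On $[0,T)$ define
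$$e_*=(e_0e_1)^{1/2},\qquad \tilde e(x)=\inf_{x\le y<T}\{e_*(y)+y-x\}.$$
The function $\tilde e$ is positive, nonincreasing and at most $e_*$, and $x+\tilde e(x)$ is nondecreasing. It therefore defines a law $\tilde H\in\mathcal D$.

Where $\tilde e<e_*$ we have $\tilde e'=-1$. Where $\tilde e=e_*$ the derivatives agree a.e. Hence, a.e.,
$$\lambda_{\tilde H}\le\Big(\frac{1+e_*'}{e_*}\Big)^+=\Big(\frac{\lambda_0+\lambda_1}2-\frac{(e_0^{-1/2}-e_1^{-1/2})^2}2\Big)^+\le\frac{\lambda_0+\lambda_1}2. \tag{3.1}$$
It follows that $g_{\tilde H}\ge(g_0g_1)^{1/2}$ on $[0,T)$. Maximality forces equality $F$-a.e., and so equality in (3.1) a.e. on $[0,T)$.

On the relatively open set $\{e_0\ne e_1\}$ we then have $\lambda_0=\lambda_1=0$, that is, $e_0'=e_1'=-1$. So $e_0-e_1$ is locally constant on this set, which must be empty or all of $[0,T)$. In the second case $T<\infty$ and $e_0(x)=e_1(x)=T-x$, a contradiction. ∎

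For $0<\epsilon<1$, let $\beta_\epsilon(\delta)=\int_0^\delta\log^+\{2B/\min(\epsilon,t/2)\}\,dt$. This is finite and tends to zero with $\delta$.

**Lemma 3.3.** *Almost surely, for all rational $\epsilon\in(0,1)$ and all $K\in[0,T)$, uniformly over $H\in\mathcal D$ with $L_n^*(H)>0$,*
$$\log H\{x_n\}+\sum_{i<n,\ x_i>K}\log g_H(x_i)\le n\beta_\epsilon(\bar F(K))+o(n)+\sum_{i\le n-\lceil\epsilon n\rceil,\ x_i>K}\log\bar H(x_i). \tag{3.2}$$

*Proof.* Let $m=\lceil\epsilon n\rceil$ and $j(i)=\min\{i+m,\lceil(n+i)/2\rceil\}$ for $i<n$. Then
$$g_H(x_i)=\frac{\bar H(x_i)^2}{G_H(x_i)}\le\frac{\bar H(x_i)^2}{(x_{j(i)}-x_i)\,\bar H(x_{j(i)}-)}.$$
The map $j$ takes each value at most twice. It takes the value $n$ once, and each value not exceeding $n-m$ at most once. On multiplying the inequalities, the survival probabilities in the denominators therefore cancel. This leaves (3.2) with $-\sum\log(x_{j(i)}-x_i)$ in place of the first two terms on the right.

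By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical d.f. is eventually within $n^{-1/3}$ of $F$. Eventually $\min d_i\ge n^{-4}$ as well, since the contrary event has probability at most $Bn^{-2}$. For $n-i\ge8n^{2/3}$ and large $n$,
$$B(x_{j(i)}-x_i)\ge\frac{j(i)-i}n-2n^{-1/3}\ge\frac12\min\Big(\epsilon,\frac{n-i}{2n}\Big).$$
These indices contribute at most $n\beta_\epsilon(\bar F(K))+o(n)$. The others contribute $O(n^{2/3}\log n)$. ∎

*Proof of Theorem 3.1.* Let $M(H)>-\infty$. Truncating $H$ at $x_n$ gives
$$L_n^*(\hat F_n)\ge\bar H(x_n)\prod_{i<n}g_H(x_i).$$
The largest of $n$ i.i.d. integrable variables is a.s. $o(n)$. So by Lemma 3.1 and the strong law, $n^{-1}$ times the logarithm of the right side tends to $M(H)$. Using countably many $H$, we get almost surely
$$\liminf n^{-1}\log L_n^*(H_n)\ge\sup M>-\infty. \tag{3.3}$$

Fix $x<T$, and use (3.2) with $K=0$ and $\epsilon<\bar F(x)/2$. The last sum is eventually at most $\epsilon n\log\bar H_n(x)$, so (3.3) gives $\liminf\bar H_n(x)>0$. Since $e_{H_n}(x)\ge(y-x)\bar H_n(y)$ for $y>x$, also $\liminf e_{H_n}(x)>0$.

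Suppose $e_{H_n}(0)\to\infty$ along a subsequence. Then $g_{H_n}\to0$ uniformly on $[0,K]$, which contradicts (3.2) and (3.3) when $F(K)>0$.

So every subsequence has a further subsequence along which $e_{H_n}\to e_H$ locally uniformly, where $H\in\mathcal D$ and $e_H>0$ on $[0,T)$. By (1.1), $\log g_{H_n}\to\log g_H$ uniformly on $[0,K]$ for $K<T$. Then (3.2) and (3.3) give
$$\sup M\le\int_0^K\log g_H\,dF+\beta_{1/2}(\bar F(K)).$$
Let $K\uparrow T$ and use Lemma 3.1. We find that $H$ maximizes $M$, and Lemma 3.2 gives convergence of the whole sequence. The last assertion follows from Theorem 2.2. ∎

## 4. An explicit limit; examples

**Condition 2.** Condition 1 holds, and $\eta=1/(2\lambda)$ is finite, convex and nonincreasing on $(0,T)$.

**Theorem 4.1.** *Under Condition 2 there is a unique $t\in(0,T)$ with*
$$\int_0^t\frac{dF(x)}{\eta(t)+t-x}=2f(t). \tag{4.1}$$
*For $x\le t$ we have $e^\dagger(x)=\eta(t)+t-x$ and $F^\dagger(x)=0$. For $t\le x<T$,*
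$$e^\dagger(x)=\frac1{2\lambda(x)},\qquad 1-F^\dagger(x)=\frac{f(x)\bar F(x)}{f(t)\bar F(t)}.$$

*Proof.* Both sides of (4.1) are continuous in $t$. If $F(t)<1/2$, the left side is at most $F(t)/\eta(t)<\bar F(t)/\eta(t)=2f(t)$.

The reverse inequality holds for some $t$ near $T$. If $T=\infty$, this is because the left side is at least $F(t)/(\eta(t)+t)$ and $\liminf tf(t)=0$. If $T<\infty$, then $\eta(T-)=0$, and by Fatou's lemma the left side has lower limit at least $\int(T-x)^{-1}dF>0$. That integral is infinite unless $\liminf_{t\uparrow T}f(t)=0$, while $f$ is bounded. So a root exists.

Fix a root $t$ and put $b(x)=\eta(t)+t-x$. Differentiating $\bar F/b$ shows that, for $y\le t$,
$$\int_0^y\frac{dF}b-\frac{\bar F(y)}{b(y)}=-\frac1{b(0)}+\int_0^y\frac{\bar F}{b^2}\Big(\frac b\eta-1\Big). \tag{4.2}$$
This vanishes at $y=t$, so $b>\eta$ somewhere on $(0,t)$. By convexity, $x+\eta(x)$ is then strictly increasing on $[t,T)$. Extend $b$ by $\eta$ on $[t,T)$ and by zero afterwards. Then $b\in\mathcal E$.

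On $(0,t]$ the function $b-\eta$ is concave and vanishes at $t$. So it changes sign at most once, from negative to positive, and (4.2) is nonpositive on $[0,t]$. Define $q(y)=b(y)\int_0^y dF/b$ for $y\le t$, and $q=\bar F$ afterwards. Then $q$ is absolutely continuous, $q(0)=0$, $0\le q\le\bar F$, and $f-q'=q/b$ a.e. on $(0,T)$.

Let $M(H)>-\infty$ and $u=\log e_H$. By Fubini's theorem and integration by parts, both justified by Lemma 3.1,
$$-M(H)=\int u\,dF+\int_0^T\bar F\lambda_H\ \ge\ \int u\,dF+\int_0^Tq\{\exp(-u)+u'\}=\int_0^Tq\Big\{\frac ub+\exp(-u)\Big\}.$$
The last integrand is smallest at $u=\log b$. For the law with mean residual life $b$, $M$ is finite because $\int_0^T\bar F/b<\infty$. For that law the inequality is an equality, because its hazard vanishes on $[0,t]$.

Hence $e^\dagger=b$, and (1.1) gives $F^\dagger$. The root is unique, being the left endpoint of the support of $F^\dagger$. ∎

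**Example 4.1** (Exponential). For the unit exponential law, (4.1) reads $\int_0^t\exp(y)(y+\frac12)^{-1}dy=2$, so $t\approx1.147$. The limit is the law of $t+X/2$. It gives no mass to the first 68% of the population. The fitted mean tends to about $1.647$, and the fitted mean residual life beyond $t$ tends to $1/2$. Both true values are $1$.

**Example 4.2** (Weibull). Let $\bar F(x)=\exp(-x^\theta)$, $\theta\ge1$. Then $e^\dagger(x)=x^{1-\theta}/(2\theta)$ for $x\ge t$, and $e^\dagger(x)/e_F(x)\to1/2$ as $x\to\infty$.

**Example 4.3** (Uniform). For the uniform law on $[0,1]$, $t=\tanh1\approx0.762$, and $F^\dagger$ is uniform on $[t,1]$.

## 5. Confidence bands for $e$ under censoring

Now let $F\in\mathcal D$. Let $(C_1,\dots,C_n)\in(0,\infty]^n$ be independent of the lifetimes and otherwise arbitrary. We observe $Z_i=X_i\wedge C_i$ and $1\{X_i\le C_i\}$. Let $Y(u)=\#\{i:Z_i>u\}$, and let $N$ be the counting measure of the observed deaths.

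For $e\in\mathcal E$ and $0\le x\le y$ define
$$\begin{aligned}V_e(x,y)&=\int_x^yY(1+e')-\int_{(x,y]}e\,dN\\&=\sum_{i:Z_i>x}\Big\{Z_i\wedge y-x-e(x)+e(Z_i\wedge y)\,1[i\text{ is not seen to die by }y]\Big\}.\end{aligned}\tag{5.1}$$
Each term compares $e(x)$ with a residual life whose unobserved part has been imputed by $e$.

Put $\ell=\log(3n)$ and $\gamma(k)=\{k\log(3n/k)\}^{1/2}+\ell$, with $\gamma(0)=\ell$. This is increasing on $[0,n]$. Let $\Pi$ be a unit-rate Poisson process with points $\Gamma_1<\Gamma_2<\cdots$, and let
$$S_n=\sup_{0\le s\le t\le\Gamma_n}\frac{|t-s-\Pi(s,t]|}{\gamma(\Pi(s,t])}.$$
The law of $S_n$ depends only on $n$. Let $a_n$ be its $(1-\alpha)$-quantile, and let $c=a_n\gamma$. The confidence set and band are
$$\mathcal C_n=\{e\in\mathcal E:\ |V_e(x,y)|\le e(x)\,c(N(x,y])\ \text{ for all }0\le x\le y\},$$
$$\underline e_n(x)=\inf_{e\in\mathcal C_n}e(x),\qquad \overline e_n(x)=\sup_{e\in\mathcal C_n}e(x).$$
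An empty $\mathcal C_n$ rejects the model.

**Theorem 5.1.** *For every $n$, every $F\in\mathcal D$ and every independent censoring scheme,*
$$P(\underline e_n\le e_F\le\overline e_n\text{ on }[0,\infty))\ \ge\ P(e_F\in\mathcal C_n)\ \ge\ P(S_n\le a_n)\ \ge\ 1-\alpha.$$
*The middle inequality is an equality for uncensored exponential data. Moreover, $a_n\le K_0\log(3/\alpha)$ for a universal constant $K_0$.*

We use the second mean value theorem in the following form. Let a signed measure $\mu$ satisfy $|\mu(J)|\le m$ for all subintervals $J$ of an interval $I$. If $\phi$ is monotone and $0\le\phi\le b$ on $I$, then
$$\Big|\int_J\phi\,d\mu\Big|\le bm\quad\text{for all such }J. \tag{5.2}$$
This follows from $\phi=\int_0^b1\{\phi>z\}\,dz$.

*Proof of Theorem 5.1.* Let $N^\circ$ count the observed deaths before $T$. Given the censoring times, it has the continuous compensator $A(u)=\int_0^{u\wedge T}Y\lambda$. By the time change theorem (Aalen and Hoem, 1978), $\Pi$ can be realized on an enlarged space so that $N^\circ(0,u]=\Pi(0,A(u)]$, with the $k$th death sent to $\Gamma_k$. In particular $A(\infty)\le\Gamma_n$.

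On $\{S_n\le a_n\}$, every subinterval $J$ of $(x,y]$ thus satisfies
$$|(A-N^\circ)(J)|\le c(N(x,y]). \tag{5.3}$$
By (1.1), $1+e_F'=\lambda e_F$ on $[0,T)$, and deaths at $T$ receive weight $e_F(T)=0$. Hence
$$V_{e_F}(x,y)=\int_{(x,y]}e_F\,d(A-N^\circ).$$
Since $e_F$ is nonincreasing, (5.2) and (5.3) give $e_F\in\mathcal C_n$.

For uncensored exponential data, $e_F$ is constant and $A$ maps $[0,\max X_i]$ bijectively onto $[0,\Gamma_n]$. The events $\{e_F\in\mathcal C_n\}$ and $\{S_n\le a_n\}$ then coincide.

It remains to bound $a_n$. Let $\Gamma_0=0$, and let $O(h)$ be the maximum of $|\Gamma_m-\Gamma_l-(m-l)|$ over $0\le l\le m\le n$ with $m-l\le h$. An interval $(s,t]\subset[0,\Gamma_n]$ containing $k$ points has
$$|t-s-k|\le1+O((k+1)\wedge n).$$
The maximal form of Bernstein's inequality for exponential variables is
$$P\Big(\max_{m\le2h}|\Gamma_m-m|>2\sqrt{hz}+z\Big)\le2\exp(-z).$$
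For $0\le j\le\lceil\log_2n\rceil$, take $h_j=\lceil n2^{-j}\rceil$ and $z_j=\log(3/\alpha)+2j$. Apply the inequality to $2^j$ windows of length $2h_j$, starting at multiples of $h_j$. With probability at least $1-\alpha$, we get $O(h_j)\le4\sqrt{h_jz_j}+2z_j$ for all $j$.

Given $k$, take the largest $j$ with $h_j\ge(k+1)\wedge n$. Then $h_j\le2(k+1)$ and $2^j\le2n/(k\vee1)$. Hence $1+O(h_j)\le K_0\log(3/\alpha)\gamma(k)$. ∎

**Computation.** Take the grid formed by $0$, the $Z_i$, and the age $x$ of interest. Consider the inequalities defining $\mathcal C_n$ for intervals with endpoints on the grid, each endpoint being open or closed. These are $O(n^2)$ linear constraints on the grid values of $e$. To them add nonnegativity and the slope constraints of $\mathcal E$.

The linear interpolant of a feasible vector, continued as a constant, satisfies all the inequalities. Indeed, $V_e$ and the bound are affine in the endpoints while these range over fixed grid cells. So $\underline e_n(x)$ and $\overline e_n(x)$ are the values of two linear programs.

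Two explicit bounds are useful. By (5.1) and monotonicity, $V_e(x,y)\le\int_x^yY-ke(x)$, where $k=N(x,y]$. Hence
$$\overline e_n(x)\le\frac{\int_x^yY}{k-c(k)}\qquad\text{whenever }k>c(k). \tag{5.4}$$
Thus the band is finite at all ages once a constant times $\log n$ deaths have been seen.

Without censoring, $V_e(x,\infty)=k\{e_n^{\rm emp}(x)-e(x)\}$, where $k=Y(x)$ and $e_n^{\rm emp}$ is the empirical mean residual life. So $|e_n^{\rm emp}(x)-e(x)|\le e(x)c(k)/k$ for every $e\in\mathcal C_n$, up to the largest observation.

**Remark.** Suppose only that $F$ is absolutely continuous and $e_F/\psi$ is nonincreasing on $(0,\infty)$, for a known positive continuous $\psi$. Insert the weight $1/\psi$ in both integrals in (5.1), and replace $e(x)$ by $e(x)/\psi(x)$ in the bound. By the same proof, $e_F$ satisfies the resulting inequalities for all $0<x\le y$ with probability at least $1-\alpha$.

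Since $e_F(x)/x=\int_1^\infty\bar F(xt)/\bar F(x)\,dt$, the choice $\psi(x)=x$ covers every law with finite mean and nondecreasing $x\lambda(x)$. This includes Pareto laws with infinite variance.

## 6. Width of the bands

In this section $F\in\mathcal D$ is continuous and the $C_i$ are i.i.d. Put
$$\pi(u)=P(Z_1>u),\qquad \tau=\sup\{u:\pi(u)>0\},\qquad p(y)=P(y<X_1\le C_1)=\int_y^T\pi\lambda,$$
and assume $p(0)>0$.

Let $\mathcal I$ be the set of $H\in\mathcal D$ that agree with $F$ on $[0,\tau)$. All these laws give the same distribution of the data, except possibly one with an atom at $\tau$, which is a limit of the others. If $\tau=T$, then $\mathcal I=\{F\}$.

**Theorem 6.1.** *Almost surely, for every $x\ge0$,*
$$\liminf_n\underline e_n(x)\ge\inf_{H\in\mathcal I}e_H(x),\qquad \limsup_n\overline e_n(x)\le\sup_{H\in\mathcal I}e_H(x).$$

*Proof.* Since $c(n)/n\to0$, (5.4) gives $\limsup\overline e_n(0)\le EZ_1/p(0)$. So any sequence $e_n\in\mathcal C_n$ has a subsequence converging locally uniformly to some $e$, with weak* convergence of the derivatives.

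Divide the inequality for $V_{e_n}(0,y)$ by $n$ and use the Glivenko–Cantelli theorem. This gives $\int_0^y\pi(1+e'-\lambda e)=0$ for all $y<\tau$. Hence $1+e'=\lambda e$ a.e. on $[0,\tau)$. So $e$ cannot vanish there, and (1.1) shows that $e=e_H$ with $H\in\mathcal I$. ∎

**Condition 3.** For some $x_0\in[0,T)$ and $\kappa\in(0,1]$, $\lambda e_F\ge\kappa$ a.e. on $[x_0,T)$.

This holds with $x_0=0$ for exponential laws and the uniform law on $[0,1]$. It holds with any $x_0>0$ for gamma and Weibull laws of shape at least one. It places no restriction on the censoring, and the band uses neither $x_0$ nor $\kappa$. Define
$$\omega_n(x)=\frac1{\bar F(x)}\ \sup_{x\le y<T}\frac{G(y)}{\{1+np(y)\}^{1/2}}.$$

**Theorem 6.2.** *Assume Condition 3. There is a constant $K$, depending only on $\alpha$, such that the following hold for every $n$.*

(a) *With probability at least $1-\alpha-1/n$, the band covers $e_F$ and*
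$$\overline e_n(x)-\underline e_n(x)\le K\kappa^{-1}\ell^{3/2}\,\omega_n(x)\qquad\text{for all }x\ge x_0\text{ with }np(x)\ge K\ell .$$

(b) *If also $G\le K_1p^\beta$ on $[x_0,T)$ for some $\beta>1/2$, the bound in (a) can be replaced by $K_2n^{-1/2}/\bar F(x)$, where $K_2$ depends only on $\alpha,\beta,\kappa,K_1$.*

(c) *Let $x\in[x_0,T)$ and $0<\delta\le1/2$. Consider any confidence interval for $e(x)$ with level $1-\alpha$ over the continuous members of $\mathcal D$, under the given censoring law. Under $F$, its length is at least $\delta\kappa\,\omega_n(x)$ with probability at least $1-2\alpha-\delta$.*

*Proof.* (a) By Theorem 5.1 there is $K'=K'(\alpha)\ge8$ such that $c(k)\le k/2$ for $K'\ell/2\le k\le n$. We may assume $np(x_0)\ge K'\ell$. Let $s$ be the largest solution of $np(s)=K'\ell$.

The process $N(y,\infty)/(np(y))$ is a martingale in $y$. The maximal form of Chernoff's binomial bound (as in Wellner, 1978) shows that
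$$N(y,\infty)\ge np(y)/2\qquad\text{for all }y\le s, \tag{6.1}$$
except with probability at most $\exp\{-np(s)/8\}\le1/n$. Work on the event where (6.1) holds and $S_n\le a_n$. Let $e\in\mathcal C_n$.

For $x_0\le u\le s$ and $k=N(u,\infty)$, Condition 3 and (5.3) give
$$\int_u^\infty Y\le\kappa^{-1}e_F(u)\{A(\infty)-A(u)\}\le\kappa^{-1}e_F(u)\{k+c(k)\}.$$
Together with (5.4) and $c(k)\le k/2$, this yields
$$e\le3e_F/\kappa\quad\text{on }[x_0,s]. \tag{6.2}$$

Fix $x\in[x_0,s]$. Put $u_0=x$ and, until $s$ is reached,
$$Y_j=Y(u_j),\qquad u_{j+1}=s\wedge\inf\{u:Y(u)\le Y_j/2\}.$$
There are at most $1+\log_2n$ blocks $(u_j,u_{j+1})$, and $Y>Y_j/2$ on the $j$th.

Let $\mu(du)=Y(1+e'-\lambda e)\,du$. For a subinterval $(x',y']$ of the $j$th block,
$$\mu(x',y']=V_e(x',y')-\int_{(x',y']}e\,d(A-N).$$
By the definition of $\mathcal C_n$, (5.2) and (5.3), this is at most $2e(u_j)c(Y_j)$ in absolute value.

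Now $d\{\bar F(e-e_F)\}=(\bar F/Y)\,d\mu$, and both $\bar F$ and $1/Y$ are monotone. Two applications of (5.2) bound the increment of $\bar F(e-e_F)$ over the block by $4\bar F(u_j)e(u_j)c(Y_j)/Y_j$. Summing and using (6.2),
$$\bar F(x)|e(x)-e_F(x)|\le\frac3\kappa\Big\{G(s)+4\sum_jG(u_j)\frac{c(Y_j)}{Y_j}\Big\}. \tag{6.3}$$

By (6.1), $Y_j\ge np(u_j)/2\ge4\ell$. So $c(Y_j)/Y_j$ is at most a constant times $\{\ell/(1+np(u_j))\}^{1/2}$. Also $G(s)\le(1+K'\ell)^{1/2}\bar F(x)\omega_n(x)$. Each of the $O(\ell)$ terms in braces is therefore at most a constant times $\ell^{1/2}\bar F(x)\omega_n(x)$, which proves (a).

(b) We may take $\beta<1$. In (6.3), $G(s)\le K_1(K'\ell/n)^\beta$ and $G(u_j)\le K_1(2Y_j/n)^\beta$. The sum is at most a constant times
$$n^{-1/2}\sum_j(Y_j/n)^{\beta-1/2}\{\log(3n/Y_j)\}^{1/2}+\ell n^{-\beta}\sum_jY_j^{\beta-1}.$$
The $Y_j$ lie in $[1,n]$ and at least halve at each step, so both sums are bounded.

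(c) Let $y\in[x,T)$ attain the supremum in $\omega_n(x)$, and put $\epsilon=\delta\kappa\{1+np(y)\}^{-1/2}\le1/2$. Define
$$e_H=e_F-\epsilon G(y)/\bar F\ \text{ on }[0,y],\qquad e_H=(1-\epsilon)e_F\ \text{ on }[y,\infty).$$
This function is continuous and nonincreasing. By (1.1), the corresponding hazard is $\lambda$ before $y$, and $\lambda(1+z)$ after $y$, where
$$0\le z=\frac{\epsilon}{(1-\epsilon)\lambda e_F}\le\frac{2\epsilon}\kappa.$$
So $H$ is a continuous member of $\mathcal D$, and $e_F(x)-e_H(x)=\delta\kappa\,\omega_n(x)$.

The Kullback–Leibler divergence between the laws of the censored samples under $F$ and $H$ is
$$n\int_y^T\pi\lambda\{z-\log(1+z)\}\le2\epsilon^2np(y)/\kappa^2\le2\delta^2.$$
By Pinsker's inequality their total variation distance is at most $\delta$. Under $F$, the interval thus contains both $e_F(x)$ and $e_H(x)$ with probability at least $1-2\alpha-\delta$. ∎

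The bound in (b) has the same rate and shape as the asymptotic band of Hall and Wellner.

**Example 6.1.** Let $F$ be unit exponential, and let the censoring be exponential with rate $\theta$. Then $\omega_n(0)$ has order $n^{-1/2}$ for $\theta\le1$, and order $n^{-1/(1+\theta)}$ for $\theta>1$. The band attains these rates without knowledge of $\theta$. It loses no logarithmic factor when $\theta<1$, and at most $\ell^{3/2}$ otherwise.

If instead all follow-up stops at age $\tau$, the members of $\mathcal I$ have $e_H(x)=1-b\exp(x)$ on $[0,\tau]$, with $0\le b\le\exp(-\tau)$. By Theorem 6.1, the interval for the mean is asymptotically contained in $[1-\exp(-\tau),1]$, however short the follow-up.

## 7. Further questions

We have not found the limit distribution of $\hat e_n-e^\dagger$. The exactness in Theorem 5.1 concerns the set $\mathcal C_n$, and the band obtained from it may be conservative. We do not know how much of the factor $\ell^{3/2}$ in Theorem 6.2 is necessary, or what the optimal width is without Condition 3.
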